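# An Asymptotic Approximation Scheme for Power Strip Packing of Malleable Demands with Arrival Times and Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the off-line scheduling of $n$ energy demands, each with its own arrival time and deadline. A demand is served without interruption at constant power, and the scheduler chooses its duration between two system parameters $\ell\le r$. The goal is to minimize the power peak. For every fixed $\varepsilon>0$ we give a deterministic polynomial-time algorithm whose peak is at most $(1+\varepsilon)P_{opt}+A_{max}/r$, where $A_{max}$ is the largest energy. All deadlines and duration bounds are met exactly. The additive term disappears if no time window is longer than $3r$. In particular, the problem has a polynomial-time approximation scheme (PTAS) when durations have no upper bound, and it has a $(2+\varepsilon)$-approximation for all $\ell\le r$. In general the additive term cannot be removed unless P = NP. The fractional lower bound, which suffices without time windows, can now be too small by a factor $\Omega(\log n/\log\log n)$.

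## I. Introduction

### A. Motivations

An electric vehicle needs a fixed amount of energy, but it can be charged quickly at high power or slowly at low power. Karbasioun, Shaikhet, Kranakis and Lambadaris [1] introduced *power strip packing* to model this freedom. Their demands are all available during the whole horizon, and for that case they give a linear-time policy with peak at most $P_{opt}+A_{max}/\ell$.

Real vehicles arrive and leave at different times, and [1] names arrival times and deadlines among the features of a desirable on-line extension. We show that the off-line problem with these features can be solved almost optimally.

### B. Model

Each demand $i\in\mathcal N=\{1,\dots,n\}$ has an energy $A_i>0$ and a *window* $W_i=[a_i,b_i]\subseteq[0,1]$ of positive length. The parameters satisfy $0\le\ell\le r\le1$, $r>0$ and $|W_i|\ge\ell$. All data are rational, and $L$ denotes the input length.

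A *policy* $\pi$ gives each demand a start time $\tau_i$ and a duration $s_i>0$ with
$$[\tau_i,\tau_i+s_i]\subseteq W_i,\qquad \ell\le s_i\le r .$$
Its peak is
$$P^\pi_{max}=\max_t\sum_i\frac{A_i}{s_i}\,1_{\{\tau_i\le t<\tau_i+s_i\}} .$$
The smallest possible peak, which is attained by compactness, is $P_{opt}$. Intervals that share only an endpoint do not overlap. The model of [1] is the case $W_i=[0,1]$.

### C. Related literature

Shaikhet et al. [2] treat random malleable demands with individual duration bounds and a common window. Work on different windows mostly concerns rigid demands, whose durations are prescribed [3]. Randomized rounding [4] gives ratio $O(\log n/\log\log n)$ for problems of this kind. We know of no better published ratio for malleable demands with arbitrary windows and arbitrary $(\ell,r)$.

Rigid demands of equal power form the machine minimization problem [5], [6]. Our model does not contain it, because $\ell$ and $r$ are common to all demands.

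The closest methods are two dynamic programs on a hierarchy of intervals. Im, Li, Moseley and Torng [7] obtain a 2-approximation for machine minimization with speed $1+\varepsilon$. Armbruster et al. [8] obtain a $(2+\varepsilon)$-approximation for unsplittable flow with time windows, using slightly larger capacities. Both take quasi-polynomial time. Our main task is to make such a program run in polynomial time while losing only a factor $1+\varepsilon$.

We also use four standard tools: linear grouping [9], light edges in trees [10], packing of divisible sizes [11], and the enumeration of $O(\log n)$ counts whose sum is $O(\log n)$ [12].

## II. Main results

In the proofs, $\varepsilon=1/m$ for a large integer $m$, and $n\ge2$. The notation $O(\cdot)$ hides absolute constants, and $O_\varepsilon(\cdot)$ hides factors polynomial in $1/\varepsilon$. Put
$$A^\circ=\max\{A_i:|W_i|>3r\},$$
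with $A^\circ=0$ if there is no such demand. Note that $A^\circ/r\le P_{opt}$.

We use the following theorem of Shmoys and Tardos [13].

**Rounding theorem.** Let $(y_{ib})$ be a fractional assignment of items $i$ to bins $b$, with weights $w_{ib}\ge0$. In polynomial time one can find an integral assignment, using only pairs with $y_{ib}>0$, in which each bin $b$ has weight at most $\sum_i w_{ib}y_{ib}+\max\{w_{ib}:y_{ib}>0\}$.

Two preparatory lemmas deal with the duration bounds. A *free policy* respects the windows but may ignore $\ell$ and $r$.

**Lemma 1.** A free policy with peak $\eta$ can be turned in polynomial time into a policy with peak at most $8\eta+A^\circ/r$.

The proof is in Appendix A.

**Lemma 2.** Suppose $P_{opt}\le1$. In polynomial time one can replace the demands of energy below $\varepsilon^5\ell$ by at most as many demands with energies in $[\varepsilon^5\ell,2\varepsilon^5\ell)$, so that:

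- the new instance has optimum at most $1+O(\varepsilon)$;
- any policy for it with peak $P$ yields, in polynomial time, a policy for the original instance with peak at most $(1+O(\varepsilon))P+O(\varepsilon)$.

The proof is in Appendix B.

**Theorem 1.** For every $\varepsilon\in(0,1)$ there is a deterministic algorithm that, for any windows and any common bounds $\ell\le r$, computes in time $L^{\mathrm{poly}(1/\varepsilon)}$ a policy $\pi$ with
$$P^\pi_{max}\le(1+\varepsilon)P_{opt}+\frac{A^\circ}{r}.$$

**Corollary 1.** There is a PTAS for instances whose windows have length at most $3r$, and hence for all instances with $r\ge1/3$. For all $\ell\le r$ there is a polynomial-time $(2+\varepsilon)$-approximation.

The next theorem records three limitations.

**Theorem 2.**

(a) Computing $P_{opt}$ is strongly NP-hard, even for $\ell=0$, $r=1$.

(b) Let $\varepsilon,\gamma\ge0$ and $\varepsilon+\gamma<1/8$. Unless P = NP, no polynomial-time algorithm guarantees peak $(1+\varepsilon)P_{opt}+\gamma A^\circ/r$.

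(c) For $\ell=0$, $r=1$, there are instances with $P_{opt}=\Omega(\log n/\log\log n)$ that can be served with peak 1 if demands may be cut horizontally into slices.

The proof of Theorem 1 splits the time axis recursively. Malleability lets every interval of the recursion absorb an error of relative size about $1/\log n$, however deep the recursion is (Lemma 4). We use this allowance to rearrange an optimal policy so that $O_\varepsilon(\log L)$ bits describe what passes into any one interval (Lemmas 5–7). A dynamic program then searches over these descriptions.

## III. Structure of a near-optimal policy

### A. Standard instances and the tree

Let $\mathcal E=\{a2^k: a,k\in\mathbb Z,\ m\le a<2m\}$. The numbers with a fixed $a$ form a *chain*. Consecutive members of $\mathcal E$ have ratio between $1+\varepsilon/2$ and $1+\varepsilon$.

An instance with at most $n$ demands is *standard* if it has a policy with peak at most 1 and
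$$A_i\in\mathcal E,\qquad A_i\ge\varepsilon|W_i|/n,\qquad A_i\ge\varepsilon^6\ell\qquad\text{for all } i.\tag{1}$$
Sections III and IV concern standard instances. For every interval $J$ they satisfy
$$\sum_{W_i\subseteq J}A_i\le|J|.\tag{2}$$

**Lemma 3.** In the middle third of any interval $u=[u^-,u^+]$ there is a point $x_u\in u^-+\frac{|u|}{200n}\mathbb Z$ such that:

- (T1) $x_u$ has distance at least $|u|/(200n)$ from every window endpoint;
- (T2) $\sum_{i:\,x_u\in W_i\subseteq u}A_i/|W_i|\le12$.

The proof is in Appendix C.

Starting from $[0,1]$, split each interval $u$ at its *cut* $x_u$. This defines an infinite binary tree of intervals, called *nodes*. A child has between $1/3$ and $2/3$ of its parent's length. Hence at most two nodes with length in any range $(\lambda/2,\lambda]$ overlap at any time.

For $\lambda<1$, let $\mathcal D(\lambda)$ be the set of maximal nodes of length at most $\lambda$. They partition $[0,1]$, and each is longer than $\lambda/3$.

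The *owner* of an interval is the smallest node containing it. The owner's cut lies in the interior of the interval.

The algorithm constructs only the *built* nodes. These are the root and the children of every node $u$ that meets some window $W_i$ with $|u|>\varepsilon A_i/2$. By (1), each demand accounts for $O(n/\varepsilon^2)$ built nodes in each range $(\lambda/2,\lambda]$ of lengths. So the built tree has polynomial size and depth, and its endpoints have polynomial bit length. Every built node has length at least $\varepsilon^7\ell/6$. Every window has a built owner, since $|W_i|\ge A_i$.

### B. Plans

Put
$$Q=m^{C}\lceil\log_2n\rceil,\qquad\delta=1/Q,\qquad P^*=1+5\varepsilon\le2,$$
where $C\ge8$ is an absolute constant fixed later.

A *slot* is a pair $(A,I)$, where $A\in\mathcal E$ and $I$ is an interval with $\ell\le|I|\le r$ and $A\ge\delta|I|$. Its *nominal power* is $A/|I|$, rounded up to a multiple of $\varepsilon\delta$.

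Each node $w$ also has a *pool*, whose interval is $w$. Its nominal power $h_w$ is a nonnegative multiple of $\varepsilon\delta$, and must be zero unless $\ell\le|w|\le r$.

A *$\kappa$-plan* consists of a multiset of slots, the numbers $h_w$, and an assignment of each demand to a slot or pool inside its window, such that:

- (P1) a slot $(A,I)$ receives energy at most $A$;
- (P2) the pool of $w$ receives energy at most $(h_w+\kappa\delta)|w|$, and each of its demands has energy at most $\kappa\delta|w|$;
- (P3) at every time, the nominal powers of the slots and pools sum to at most $P^*$.

In particular, at most $2Q$ slots cover any time.

**Lemma 4.** From a $\kappa$-plan one can compute a policy with peak at most $P^*$ for some of the demands, and a free policy with peak at most $6\kappa\delta(1+\log_2n)$ for the others.

**Proof.** Serve the demands of each slot on its interval. From the pool of $w$, choose a maximal subset of energy at most $h_w|w|$ and serve it on $w$. By (P3), this is a policy with peak at most $P^*$.

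The rest of the pool has energy at most $2\kappa\delta|w|$. Serve it on the child of $w$ whose subtree has fewer nonempty pools, breaking ties arbitrarily. This takes power at most $6\kappa\delta$.

Suppose a time is covered in this way from the pools of $w_1\supsetneq\dots\supsetneq w_k$. The number of nonempty pools in the subtree at least halves from each $w_j$ to the next. It starts at most $n$ and ends at least 1, so $k\le1+\log_2n$. ∎

An object attached to a built node is *listable* if a list containing it can be computed from the instance in time $L^{O_\varepsilon(1)}$. A list of size $2^{O_\varepsilon(Q)}=n^{O_\varepsilon(1)}$ is short enough.

The *place* of a demand is its position in a slot or pool. We identify a place with its interval, counting places with multiplicity. Any other demand of the same energy whose window contains that interval can take over the place.

**Lemma 5.** There is a $\kappa$-plan, with $\kappa=O_\varepsilon(1)$ independent of $C$, in which each slot $(A,I)$ holds one demand of energy $A$ and the following hold.

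(a) All slots, and all pools in use, are owned by built nodes.

(b) For each built $u$, the demands whose places have an endpoint in the interior of $u$ have total energy $O_\varepsilon(|u|)$.

(c) For each built $u$, the multiset of slots owned by $u$ is listable. So is the function $g_u$ on $u$ giving the total nominal power of the slots and pools owned by proper ancestors of $u$.

The proof is in Appendix D.

### C. Tickets

We will give each demand a *reduced window* $W_i'\subseteq W_i$ containing its place. A demand *enters* a node $u$ if its place lies in $u$ and $W_i$ is owned by a proper ancestor of $u$. Its *ticket* at $u$ is $(A_i,W_i'\cap u)$. The ticket is *full* if its interval is $u$, and *partial* otherwise.

The next lemma is the central step.

**Lemma 6.** Keep the slots and nominal powers of Lemma 5. One can reassign the demands and choose reduced windows so that:

- the result is a $\kappa$-plan, with $1\le\kappa=O_\varepsilon(1)$ independent of $C$;
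- only pools of built nodes are used, and each slot $(A,I)$ is empty or holds one demand of energy $A$;
- at every built node, the multiset of partial tickets is listable.

**Proof.**

*Step 1: classes and marks.* Let $v$ own $W_i$ and put $x=x_v$. The *core* $c$ of demand $i$ is a longest node that lies in $W_i$ and has $x$ as an endpoint. The nodes adjacent to $x$ on one side shrink by a factor at most 3 per step. Applying this to the longer side of $W_i$ gives $|W_i|\le6|c|$.

A *class* consists of the demands with the same owner $v$, core $c$ and energy $A$. For a class and a node $u$, define:

- $N$, the number of demands in the class;
- $q$, the largest power of two not exceeding $\delta|c|/A$;
- $\omega_u$, the largest power of two not exceeding $\delta\min(|u|,|c|)/A$;
- $\sigma_u$, the number of places of the class in Lemma 5 with an endpoint in the interior of $u$.

Negative exponents are allowed. The class is *fine* if $q\ge1$ and *coarse* otherwise.

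Order the class by deadline. Its *right marks* are all its deadlines if it is coarse, and every $q$-th deadline if it is fine. *Left marks* are defined symmetrically from the arrival times. A class has at most $2N/q$ marks, and they depend only on the instance.

Call a place of the class *middle* if $x$ is in its interior. Otherwise call it *left* or *right*, according to its side of $x$. The demands of a coarse class keep their places, with reduced windows $W_i$, $[a_i,x]$ or $[x,b_i]$ respectively.

*Step 2: rearranging a fine class.* Among the demands with middle places, keep the largest possible multiple of $q$, with unchanged places and windows. The others are *evicted*. We now treat the right places; the left ones are symmetric.

Let $t_1\le\dots\le t_R$ be the right endpoints of the right places. Rank their demands in class order, with deadlines $b_{(1)}\le\dots\le b_{(R)}$. Then $t_j\le b_{(j)}$ for all $j$.

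Whenever $(p+1)q\le R$, the demands ranked $pq+1,\dots,(p+1)q$ span at least $q$ positions of the class order. So there is a mark $e_p\in[b_{(pq+1)},b_{((p+1)q)}]$.

For each integer $j$ with
$$110q<j\le q\lfloor R/q\rfloor-2q,$$
put $e(j)=e_{\lceil j/q\rceil}$. Then $t_j\le e(j)\le b_{(j+2q)}$. Give the demand ranked $j+2q$ the *index* $j$ and the reduced window $[x,e(j)]$. Evict the other demands, at most $113q$ in number. The number kept is a multiple of $q$.

We next find places for the indices. Let $u_0$ be the smallest node with left endpoint $x$ that contains all deadlines of the class. Then $|u_0|\le18|c|$, so $\delta|u_0|/A\le36q$.

Put $F(y)=\#\{j:t_j\le y\}$ and $G(x)=110q$. For a node $u\subseteq u_0$, let $G(x_u)$ be the least multiple of $\omega_u$ that is at least $F(x_u)+q+2\delta|u|/A$. Thus
$$q+\frac{2\delta|u|}{A}\le G(x_u)-F(x_u)\le q+\frac{3\delta|u|}{A}.$$
A child has at most $2/3$ of its parent's length. Therefore $G-F$ does not increase from the cut of a node to the cut of a descendant. It is also never larger than its value $110q$ at $x$.

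Each index $j$ now walks down from $u_0$. At a node $u$ it stops if $e(j)\ge u^+$. Otherwise it goes to the left child if $j\le G(x_u)$, and to the right child if not. All walks are cut off at a depth below the built tree at which no node contains two different numbers among the $t_j$ and $e(j)$.

An index reaching $u$ satisfies $j>G(u^-)\ge F(u^-)+q$. If also $e(j)<u^+$, then $u^-<t_j\le e(j)<u^+$, and so
$$F(u^-)+q<j\le F(u^-)+\sigma_u.\tag{3}$$

At most $F(u^+)-F(u^-)$ indices reach $u$:

- For $u=u_0$ this number is $R$.
- If $u$ is a right child, every index reaching it has $e(j)<u^+$. Hence $F(u^-)<j\le F(u^+)$.
- If $u$ is a left child, these indices lie in $(G(u^-),G(u^+)]$. Here $u^+$ is the parent's cut, while $u^-$ is $x$ or the cut of a higher node. Hence $G(u^+)-G(u^-)\le F(u^+)-F(u^-)$, and the right side is an integer.

Working upwards from the deepest nodes, we can therefore give each index its own right place, ending in $(u^-,u^+]$ for the last node $u$ of its walk. This place ends by $e(j)$. That is clear if $e(j)\ge u^+$. Otherwise the walk was cut off and $e(j)\in u$, so the place ends exactly at $e(j)$.

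*Step 3: placing the evicted demands.* A fine class evicts $O(q)$ demands and leaves equally many vacant places, all within distance $6|c|$ of its core. Give each evicted demand its core as reduced window.

Fix an energy $A$ and consider only the fine classes of that energy. Add $C_0$ new places to the pool of each member of $\mathcal D(A/\delta)$ that lies in one of their cores. Here $C_0$ is an absolute constant. These nodes are built.

Let $J$ be one of the cores. Since $|J|\ge A/\delta$, it contains at least $C_0\delta|J|/A$ new places. A class with core $c\subseteq J$ has all its vacant places in $J$, unless $c$ is within $6|c|$ of an endpoint of $J$.

A node is the core of at most two classes of energy $A$. So for each $k\ge0$ there are $O(1)$ exceptional classes with $2^{-k-1}|J|<|c|\le2^{-k}|J|$. Summing over $k$, the exceptional classes evict $O(\delta|J|/A)$ demands.

For $C_0$ large enough, every core $J$ thus contains at least as many available places as there are evicted demands with core in $J$. Assigning from the smallest cores upwards puts every evicted demand inside its core.

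A node $w$ gets new places only for energies $A\in[\delta|w|,3\delta|w|)$, and $\mathcal E$ has at most $2m$ of these. Hence $\kappa$ increases by $O(m)$.

*Step 4: listing the partial tickets.* Fix a built node $u$. A class is *relevant* if its owner is a proper ancestor of $u$ and one of its windows meets the interior of $u$. Its *level* is $0$ if $|c|\le|u|$, and is $k\ge1$ if $2^{k-1}|u|<|c|\le2^k|u|$.

We claim that the relevant classes of any one level $k$ satisfy
$$\sum N/q\le2Q\sum NA/|c|=O(Q).\tag{4}$$
A relevant class with $|c|\ge|u|/12$ has all its windows within $12|c|$ of $u$. By (2), such classes of level $k$ have total energy $O(2^k|u|)$. Since $|c|\ge2^k|u|/12$, this gives (4) for them.

If $|c|<|u|/12$, then $x$ is an endpoint of $u$. To see this, suppose for example that $x<u^-$. Then $u^-$ is the cut of a node $v'$ with $u\subsetneq v'\subsetneq v$, so $u^--x\ge|v'|/3\ge|u|/2$. But the windows of the class are shorter than $|u|/2$, so they could not reach $u$. Applying (T2) at the endpoints of $u$ now proves (4).

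There are two kinds of partial tickets at $u$.

First, if $c\subsetneq u$, all evicted demands of the class have the ticket $(A,c)$. Their number is at most $N$ and is congruent to $N$ modulo $q$. These classes have level 0. By (4), the number of possibilities for all such counts is at most $\prod(1+\lfloor N/q\rfloor)=2^{O(Q)}$.

Second, there are tickets $(A,[u^-,e])$ for right marks $e$ in the interior of $u$, and symmetric tickets for left marks. For such a right mark, let $n_e$ count the demands of its class with reduced window $[x,e]$ whose places end in the interior of $u$. Define $n_e$ symmetrically for left marks. Call the mark *active* if $n_e>0$. In each class,
$$\sum_e n_e\le\sigma_u,\qquad n_e/\omega_u\in\mathbb Z,\qquad \#\{\text{active marks}\}\le2\sigma_u/q.\tag{5}$$

The first statement is immediate, and so are the others when $q<1$. Consider a fine class. The indices with $e(j)=e$ form whole blocks $((p-1)q,pq]$. If $u\supseteq u_0$, all of them are counted, and (3) holds with $u^-=x$.

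Otherwise $u\subsetneq u_0$. These indices cannot stop at an ancestor of $u$, so they are counted exactly when they reach $u$. That is decided by comparing $j$ with thresholds $G(x_w)$ at ancestors $w$ of $u$. The thresholds and the block ends are multiples of $\omega_u$. This proves the second statement when $\omega_u\ge1$, and it is trivial when $\omega_u<1$.

By (3), no index is counted unless $\sigma_u>q$. In that case the counted indices meet at most $\sigma_u/q+1\le2\sigma_u/q$ blocks. This proves (5).

By (4), each level has $O(Q)$ marks. Lemma 5(b) gives $\sum A\sigma_u=O_\varepsilon(|u|)$, summed over all classes. So by (5) the number of active marks of level $k\ge1$ is at most
$$4Q\sum A\sigma_u/|c|=O_\varepsilon(2^{-k}Q).$$
Use the bound $\sum_{i\le a}\binom Mi\le(3M/a)^a$ for $1\le a\le M$. The number of possible sets of active marks is then at most
$$2^{O_\varepsilon\left(Q\sum_{k\ge0}(k+1)2^{-k}\right)}=2^{O_\varepsilon(Q)}.$$

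The integers $n_e/\omega_u$ have sum $O_\varepsilon(Q)$ over all classes. At level 0 this follows from $\omega_u=q$ and (4). At the other levels it follows from $\omega_u>\delta|u|/(2A)$, (5) and Lemma 5(b). So there are $2^{O_\varepsilon(Q)}$ possibilities for these integers.

Finally, the number of tickets of a mark is $n_e$ minus the number of counted places that do not lie in $u$. Such a place crosses an endpoint of $u$ and has an endpoint in its interior. It is therefore not a node, and must be a slot. There are at most $4Q$ such slots, and $2^{O_\varepsilon(Q)}$ ways to distribute these corrections among the active marks.

All the choices above can be enumerated from the instance, and together they determine the partial tickets. ∎

From now on $\kappa$ is the constant of Lemma 6. We fix $C$ so large that
$$54\,m\kappa\delta\,\bigl(1+\log_2(n/\varepsilon)\bigr)\le\varepsilon.\tag{6}$$

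## IV. Algorithm

### A. States

An energy $A\in\mathcal E$ is *small at $u$* if $\varepsilon|u|/n\le A\le\delta|u|$. For a vector $y=(y_A)$ indexed by these energies, define its *tails* by
$$T_y(A)=\sum_{k\ge0}2^kA\,y_{2^kA},$$
where the sum includes only small energies. Full tickets of small energy will be described only through their rounded tails.

A *state* at a built node $u$ is a triple $(X,T,g)$. Here $X$ is a multiset of tickets, $T$ is a function on the small energies, and $g$ is a step function on $u$. The plan of Lemma 6 defines the *true state* at $u$:

- $X$ consists of the partial tickets and the full tickets of energy above $\delta|u|$;
- $T$ is $T_y$ rounded down to multiples of $\delta|u|$, where $y$ counts the other full tickets;
- $g=g_u$.

**Lemma 7.** The true state is listable.

**Proof.** By (1), a full ticket has energy at least $\varepsilon|u|/n$. We first show that the full tickets have total energy at most $3|u|$.

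The nominal powers of the slots and pools inside $u$ account for at most $2|u|$. By (P2) and $\kappa\delta\le1$, a pool holding one of these demands has length at least $\varepsilon|u|/n$. Such nodes inside $u$ have total length at most $2|u|(1+\log_2(n/\varepsilon))$. By (6), their allowances $\kappa\delta|w|$ sum to at most $|u|$.

Thus $X$ has at most $3Q$ full tickets, drawn from $O_\varepsilon(\log n)$ energies. On each of the $m$ chains, $T$ is a monotone sequence of $O(\log(n/\varepsilon))$ terms, taken from $3Q+1$ possible values. This gives $2^{O_\varepsilon(Q)}$ possibilities in all. Lemmas 5(c) and 6 handle the remaining data. ∎

### B. Transitions

A *transition* for a state $(X,T,g)$ at $u$ chooses:

- a multiset $\mathcal S$ of slots owned by $u$, from the list of Lemma 5(c);
- a permitted nominal power $h_u\le2$;
- a listed state $(X',T',g')$ for each built child $u'$.

It must pass two tests.

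*Power test.* The sum of $g$, $h_u$ and the nominal powers of $\mathcal S$ is at most $P^*$ throughout $u$. Its restriction to each built child $u'$ equals $g'$.

*Flow test.* The following linear program must be feasible. Its sources are:

- each member of $X$, with supply 1;
- each pair $(A_i,W_i)$ with $W_i$ owned by $u$, with supply 1;
- for each $A$ small at $u$, the pair $(A,u)$, with variable supply $y_A\in[0,n]$.

Its sinks are:

- each member of $\mathcal S$ and of each $X'$, with capacity 1;
- for each built child $u'$ and each $A$ small at $u'$, the pair $(A,u')$, with variable inflow $y'_A$;
- for each source energy $A\le\kappa\delta|u|$, a pool sink $(A,u)$, with variable inflow $z_A$.

A source $(A,J)$ may send flow to a sink $(A,J')$ of the same energy if $J'\subseteq J$. All supply must be sent, subject to
$$T_y\ge T,\qquad T_{y'}\le T'+\delta|u'|\ \text{ for each built child},\qquad\sum_AAz_A\le(h_u+\kappa\delta)|u|.\tag{7}$$

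**Algorithm 1.**

1. Construct the built tree and the lists of states.
2. Working upwards, *accept* a state if it has a transition that passes both tests and uses only accepted states of the children. Store one such transition.
3. Starting from the root state $(\emptyset,0,0)$, follow the stored transitions and assign the demands as in Lemma 9.

The running time is $L^{O_\varepsilon(1)}$.

**Lemma 8.** The root state $(\emptyset,0,0)$ is accepted.

**Proof.** We show from the leaves upwards that every true state is accepted. Use the slots and $h_u$ of Lemma 6, and the true states of the children. The power test holds by (P3).

Each demand that enters $u$, or whose window is owned by $u$, gives one unit of supply. It lies in a slot owned by $u$, lies in the pool of $u$, or enters a built child. Send its unit to the corresponding sink. The inequalities (7) follow from the definition of the true states and from (P2). ∎

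**Lemma 9.** If the root state is accepted, a $9m\kappa$-plan can be computed in polynomial time.

**Proof.** Use the slots and nominal powers of the stored transitions. The power tests give (P3).

A *bundle with label $(A,J)$* is a set of demands, possibly empty, whose total energy is at most $A$ and whose windows all contain $J$. We pass bundles down the tree, maintaining the following invariant. A node $u$ in state $(X,T,g)$ receives one bundle for each member of $X$. It also receives $\tilde y_A$ bundles with label $(A,u)$ for each small $A$, where
$$T_{\tilde y}\le T+3\delta|u|.$$
The root receives nothing. A demand whose window is owned by $u$ forms a bundle by itself at $u$.

By integrality of network flows, the flow at $u$ can be made integral while changing each $y_A$, $y'_A$ and $z_A$ by less than 1. In one chain, the energies not exceeding $B$ sum to at most $2B$. So the integral flow satisfies
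$$T_y\ge T-2\delta|u|,\qquad T_{y'}\le T'+3\delta|u'|,\qquad\sum_AAz_A\le\bigl(h_u+(2m+1)\kappa\delta\bigr)|u|.$$
In particular, $T_{\tilde y}\le T_y+5\delta|u|$.

In each chain, move the bundles counted by $\tilde y$ to the pool of $u$, largest labels first. Stop when labels of total energy at least $5\delta|u|$ have been moved, or when none remain. This adds at most $6m\delta|u|$ to the pool. Every tail either drops by at least $5\delta|u|$ or becomes zero, so now $T_{\tilde y}\le T_y$.

Regard each unit of the supply $y_A$ as a container of size $A$. Pack the remaining bundles into containers of their own chain, largest labels first. When a label of energy $A$ is to be packed, the containers of sizes $A,2A,4A,\dots$ have total free room at least $A$, by the tail inequality. The free room in each is a multiple of $A$, so the bundle fits in one of them.

Every unit of supply now carries a bundle. Send the bundles along the integral flow, and give empty bundles to unused members of each $X'$. This maintains the invariant and gives (P1).

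The pool of $u$ receives energy at most $(h_u+9m\kappa\delta)|u|$, in demands of energy at most $\kappa\delta|u|$. This gives (P2). At a leaf all bundles end in slots or in the pool, so every demand is assigned. ∎

## V. Proof of Theorem 1

Let $p=\max_iA_i/\min(r,|W_i|)$, so that $p\le P_{opt}\le np$. We try each value $(1+\varepsilon)^kp$, up to the first that is at least $np$, as the unit of power. We abandon a trial if (2) or a step of the algorithm fails, and return the best policy found. In one trial, $1/(1+\varepsilon)\le P_{opt}\le1$. Consider that trial.

Apply Lemma 2. Divide all energies by a factor $1+O(\varepsilon)$ that brings the new optimum down to at most $1/(1+\varepsilon)$, and round them up to $\mathcal E$. The optimum is now at most 1, and every energy is at least $\varepsilon^6\ell$.

Set aside the demands with $A_i<\varepsilon|W_i|/n$. Serving each of them on its whole window is a free policy with peak at most $\varepsilon$. The remaining instance is standard.

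By Lemmas 8 and 9, Algorithm 1 returns a $9m\kappa$-plan. By Lemma 4 and (6), we obtain a policy with peak at most $1+5\varepsilon$ for some demands, and a free policy with peak at most $\varepsilon$ for the others. Combine the two free policies and apply Lemma 1 once.

Now undo the rounding, the division and the replacement of Lemma 2. The resulting policy for the original demands has peak at most
$$(1+O(\varepsilon))\left(1+\frac{\max(A^\circ,2\varepsilon^5\ell)}{r}\right).$$
Since $\ell\le r$ and $A^\circ/r\le1$, this is at most $(1+O(\varepsilon))P_{opt}+A^\circ/r$. Dividing $\varepsilon$ by an absolute constant completes the proof. ∎

Corollary 1 follows from the definition of $A^\circ$ and from $A^\circ/r\le P_{opt}$.

## VI. Proof of Theorem 2

(a) Take an instance of 3-Partition, which is strongly NP-hard [14], with $3k$ integers in $(B/4,B/2)$ summing to $kB$. Use a horizon made of $k$ gaps of length $B$, separated by unit intervals. Each unit interval is the window of a demand of energy 1. Each integer becomes the energy of a demand whose window is the whole horizon.

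With peak 1, every separating demand fills its window at power 1. Each other demand then lies in one gap, and each gap receives energy at most $B$. Conversely, a partition gives peak 1 by spreading each triple over its gap. Finally, scale time and energy so that the horizon is $[0,1]$.

(b) Consider makespan minimization on $M$ ordered machines, where each job may use only a given interval of machines. Maack, Pukrop and Rodriguez Rasmussen [15] proved that no polynomial-time algorithm has ratio below $9/8$ unless P = NP.

Put $\ell=r=1/M$. Represent a job of size $p$ with machines $\alpha,\dots,\beta$ by a demand with energy $p/M$ and window $[(\alpha-1)/M,\beta/M]$. An assignment of jobs gives a policy whose peak equals its makespan.

Conversely, each half-open service interval contains exactly one point $(j-\frac12)/M$. Assigning the job to machine $j$ gives makespan at most the peak. The problems are thus equivalent, and the stated guarantee would give ratio $1+\varepsilon+\gamma<9/8$.

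(c) Construct $k$ generations of windows, starting from $[0,1]$. Divide each window into $4k$ equal parts and, except in the last generation, make every second part a child window. Each window $W$ carries one demand of energy $|W|/2$. Then $n\le(2k)^k$.

Cut each demand into $2k$ equal slices and serve them at power 1 on parts that are not children. The peak is 1.

Suppose a policy has peak below $k/2$. Then each demand lasts longer than $|W|/k$, which is four parts. So, outside the last generation, its service interval contains a child's window. We obtain $k$ nested service intervals, each with power at least $1/2$, a contradiction. Hence $P_{opt}\ge k/2$. ∎

## VII. Conclusion

With arbitrary arrival times and deadlines and common duration bounds, the optimal peak can be approached within a factor $1+\varepsilon$ plus $A_{max}/r$ in polynomial time. The additive term is absent when no window is longer than $3r$. The exponent of the running time is large, so the result concerns approximability and is not a practical method.

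We do not know whether the exponent can be made independent of $\varepsilon$. The best coefficient of $A^\circ/r$ lies between $1/8$ and $1$ unless P = NP. Individual bounds $(\ell_i,r_i)$ and on-line arrivals are not covered by our results.

## Appendix A. Proof of Lemma 1

First consider the demands with $|W_i|\le3r$. Shorten every service interval longer than $r$ to length $r$. This at most triples its power. So the demands whose duration was at least $\ell$ contribute at most $3\eta$.

Extend every interval shorter than $\ell$ to length $\ell$ inside its window. The extended demands covering a time $t$ were originally served within $[t-\ell,t+\ell]$. They have energy at most $2\eta\ell$ and contribute at most $2\eta$.

Each remaining demand may use any cell $[kr,(k+1)r]$ inside its window. Consider a run of $j$ consecutive cells. The demands whose cells all belong to the run have windows in an interval of length $(j+2)r$. Their energy is therefore at most $3\eta jr$.

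By Hall's theorem there is a fractional assignment with energy at most $3\eta r$ per cell. The rounding theorem gives an assignment with power at most $3\eta+A^\circ/r$ per cell. ∎

## Appendix B. Proof of Lemma 2

Assume $\ell>0$ and put $\alpha=\varepsilon^5\ell$. A demand of energy below $\alpha$ is *narrow* if $|W_i|\le\ell/\varepsilon$, and *wide* otherwise. Since $P_{opt}\le1$, inequality (2) holds.

*Construction.* Give each endpoint of a narrow window a weight equal to its demand's energy. Scan these endpoints from left to right, selecting a point whenever the weight since the last selected point reaches $\varepsilon\ell$. Let $Z$ consist of the selected points, the multiples of $\varepsilon\ell$, and 1. The multiples need not be listed explicitly.

Every open gap of $Z$ has length and weight at most $\varepsilon\ell$. By (2), an interval of length $O(\ell/\varepsilon)$ contains $O(\varepsilon^{-2})$ points of $Z$.

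Round narrow windows outwards to $Z$. Round a wide window with $2^k\le|W_i|<2^{k+1}$ inwards to multiples of $\varepsilon2^k$. Among demands rounded by the same rule to the same window, greedily form *groups* with energy in $[\alpha,2\alpha)$. Each group is a new demand with that rounded window.

Energy less than $\alpha$ is left over for each rule and rounded window. Spread the leftover demands over their own windows. At any time their power is at most
$$O(\varepsilon^{-4})\frac{\alpha}{\ell}+\sum_{2^k>\ell/(2\varepsilon)}O(\varepsilon^{-2})\frac{\alpha}{2^k}=O(\varepsilon).$$
By Lemma 1 they have a policy with peak $O(\varepsilon)+\alpha/r=O(\varepsilon)$.

*Converting a policy back.* Members of a wide group use the group's interval. A member $i$ of a narrow group served on $I$ uses $I\cap W_i$, which has length at least $(1-2\varepsilon)|I|$.

If this length is below $\ell$, then $I$ extends beyond $W_i$ on exactly one side. Use $[a_i,a_i+\ell]$ if that side is the left, and $[b_i-\ell,b_i]$ if it is the right.

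In the first case, the demand can be active at a time $t$ outside $I$ only if $I^-\le t-\ell<a_i$. Then $a_i$ lies in the open gap of $Z$ immediately to the right of $t-\ell$. All such demands together add power at most $\varepsilon$ at $t$. The second case is symmetric. This proves the second assertion.

*A fractional policy for the groups.* Take an original policy with peak at most 1. Cut the interval of each grouped demand into equal *pieces* of length in $[\ell,2\ell)$. Their lengths are at most $r$. Give each piece a capacity equal to its share of the energy. A narrow group can be served fractionally on its members' pieces.

The wide groups share their members' pieces, together with new pieces $[k\ell,(k+1)\ell]$ of capacity $C_1\varepsilon\ell$. A group with window $[a,b]$ may use any of these pieces that starts in its *range* $[a,b-2\ell]$.

To check Hall's condition, let $J$ be a connected union of ranges. Then $|J|\ge\ell/(2\varepsilon)$. The members of groups with range in $J$ have their original windows within $O(\varepsilon|J|)$ of $J$. Those of their pieces that do not start in $J$ lie within $O(\varepsilon|J|)$ of its endpoints, and so have total capacity $O(\varepsilon|J|)$. For a large absolute constant $C_1$, the new pieces starting in $J$ make up this amount.

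Hence all groups can be served fractionally on pieces. Together with the unchanged demands, the peak is $1+O(\varepsilon)$.

*Rounding.* The pieces with an endpoint in a given interval of length $\ell$ carry total power $O(1)$. So there is a set $Z'$ with $O(1/\varepsilon)$ points per length $\ell$, including the multiples of $\ell$, such that the pieces with an endpoint in any one open gap carry power at most $\varepsilon$. The *type* of a piece records the point or open gap of $Z'$ containing each of its endpoints.

Apply the rounding theorem with groups as items and types as bins. A group assigned to a type uses its longest piece of that type, and its weight is its power on that piece. The power of each type grows by at most $2\varepsilon^5$.

Fix a time $t$ in an open gap. Only $O(\varepsilon^{-2})$ types have a piece covering $t$. Those with an endpoint in this gap had total power at most $\varepsilon$. Every other type covers $t$ with all its pieces or with none. So the peak grows by $O(\varepsilon)$, which proves the first assertion. ∎

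## Appendix C. Proof of Lemma 3

By (2), the function $f=\sum_{W_i\subseteq u}(A_i/|W_i|)1_{W_i}$ has integral at most $|u|$. The window endpoints divide the middle third of $u$ into at most $3n$ open pieces, and $f$ is constant on each.

Pieces with $f>12$ have total length at most $|u|/12$. So do pieces shorter than $|u|/(36n)$. Hence some piece has $f\le12$ and length at least $|u|/(36n)$. It contains a point of the stated grid at distance at least $|u|/(200n)$ from both its ends. ∎

## Appendix D. Proof of Lemma 5

Call an interval $I$ *aligned* if it is a union of members of $\mathcal D(\varepsilon|I|)$, which we call its *parts*. An aligned interval with length in $(\lambda/2,\lambda]$ has its endpoints among those of $\mathcal D(\varepsilon\lambda/2)$. So only $O(\varepsilon^{-2})$ such intervals contain a given point.

*Adjusting the intervals.* Take a policy with peak at most 1. For each service interval $I$, let $I'$ be the union of the members of $\mathcal D(\varepsilon|I|)$ inside $I$. Then $I'$ is aligned and $|I'|\ge(1-2\varepsilon)|I|$.

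If $|I'|\ge\ell$, replace $I$ by $I'$. Otherwise shrink $I$ to length $\ell$ and call it *short*. The peak is now at most $1/(1-2\varepsilon)\le2$, so demand $i$ has duration at least $A_i/2$. Consequently all owners of service intervals, and all parts of the aligned ones, are built.

Process the short intervals in order of their start times. Move a start time $\tau$ left to the maximum of the demand's arrival time and all finishing times not exceeding $\tau$. Every other interval covering a newly covered time also covers $\tau$, so the peak does not increase.

Each short interval now starts at $z+k\ell$, where $0\le k\le n$ and $z$ is an arrival time or an endpoint of a built node. There are polynomially many such times.

*Forming the plan.* Give every demand of power at least $\delta$ its own slot. This includes the short intervals, whose power is at least $\varepsilon^6$ by (1). Nominal powers exceed actual powers by a factor at most $1+\varepsilon$.

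Any other demand has an aligned interval $I$ with $|I|>\varepsilon^6\ell/\delta$. Since $\delta\le\varepsilon^8$, the parts of $I$ have lengths in $[\ell,r]$. Let $p_I$ be the total power of these demands on $I$.

Put them into the pools of the parts of $I$ in turn, leaving a part $w$ once it has received energy at least $p_I|w|$. Each of these demands has energy below $\delta|I|\le3\delta|w|/\varepsilon$, and this also bounds the excess at $w$.

Let $h_w$ be the sum of $p_I$ over the intervals having $w$ as a part, rounded down to a multiple of $\varepsilon\delta$. There are $O(\varepsilon^{-2})$ such intervals, so (P2) holds with $\kappa=O(\varepsilon^{-3})$. Condition (P3) follows from $(1+\varepsilon)/(1-2\varepsilon)\le P^*$. We have obtained a plan satisfying (a).

*Proof of (b).* Suppose a demand's place has an endpoint in the interior of a built node $u$, and let $I$ be its adjusted service interval.

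- If the place is a pool, it lies inside $u$, so $|I|\le3|u|/\varepsilon$.
- If it is an aligned slot, then $|I|<|u|/\varepsilon$.
- If it is a short slot, then $|I|=\ell\le6|u|/\varepsilon^7$.

All these demands are served within distance $O_\varepsilon(|u|)$ of $u$ by a policy with peak at most 2. This proves (b).

*Proof of (c).* For a built node $v$, let $\mathcal S_v$ be the multiset of slots that contain $x_v$ in their interior and are short or have length at most $|v|/\varepsilon$. We show that $\mathcal S_v$ is listable.

It has at most $2\varepsilon^{-6}$ short slots. Each is determined by a demand and one of polynomially many start times.

For any other slot of $\mathcal S_v$, the demand's window contains $x_v$. By (T1) and (1), the slot has length at least $\varepsilon|v|/(400n^2)$. Thus there are only $K=O_\varepsilon(\log n)$ candidate aligned intervals. We count the choices for these slots in three steps:

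- There are at most $2Q$ slots, so their intervals can be chosen in at most $2^{K+2Q}$ ways.
- In units of $\varepsilon\delta$, their nominal powers are positive integers with sum at most $2Q/\varepsilon$. This gives at most $2^{2Q/\varepsilon}$ choices.
- An interval and a nominal power determine the energy within a factor $1/(1-\varepsilon)$. This leaves $O(1)$ values in $\mathcal E$ per slot.

So $\mathcal S_v$ is listable.

The slots owned by $u$ are the members of $\mathcal S_u$ that lie in $u$. Now take a slot owned by a proper ancestor of $u$ that covers only part of $u$. It has an endpoint in the interior of $u$ and crosses an endpoint $x_v$ of $u$. By the bounds in the proof of (b), it belongs to $\mathcal S_v$.

Hence $g_u$ is determined by at most two multisets $\mathcal S_v$ and one multiple of $\varepsilon\delta$ in $[0,2]$. It is therefore listable. ∎

## References

[1] M. M. Karbasioun, G. Shaikhet, E. Kranakis and I. Lambadaris, "Power strip packing of malleable demands in smart grid," arXiv:1302.3889, 2013.

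[2] G. Shaikhet, M. M. Karbasioun, E. Kranakis and I. Lambadaris, "Asymptotic convex optimization for packing random malleable demands in smart grid," *IEEE ICC*, 2013.

[3] S. Yaw and B. Mumey, "Scheduling non-preemptible jobs to minimize peak demand," *Algorithms*, vol. 10, no. 4, article 122, 2017.

[4] P. Raghavan and C. D. Thompson, "Randomized rounding: a technique for provably good algorithms and algorithmic proofs," *Combinatorica*, vol. 7, 1987.

[5] J. Chuzhoy, S. Guha, S. Khanna and J. Naor, "Machine minimization for scheduling jobs with interval constraints," *FOCS*, 2004.

[6] "A cube-root approximation bound for nonpreemptive machine minimization," arXiv:2612.14259, 2026.

[7] S. Im, S. Li, B. Moseley and E. Torng, "A dynamic programming framework for non-preemptive scheduling problems on multiple machines," *SODA*, 2015.

[8] A. Armbruster, F. Grandoni, E. Husić, A. Tinguely and A. Wiese, "On the approximability of unsplittable flow on a path with time windows," arXiv:2503.17802, 2025.

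[9] W. Fernandez de la Vega and G. S. Lueker, "Bin packing can be solved within $1+\varepsilon$ in linear time," *Combinatorica*, vol. 1, 1981.

[10] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. Syst. Sci.*, vol. 26, 1983.

[11] E. G. Coffman, M. R. Garey and D. S. Johnson, "Bin packing with divisible item sizes," *J. Complexity*, vol. 3, 1987.

[12] C. Chekuri and S. Khanna, "A polynomial time approximation scheme for the multiple knapsack problem," *SIAM J. Comput.*, vol. 35, 2005.

[13] D. B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Math. Programming*, vol. 62, 1993.

[14] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[15] M. Maack, S. Pukrop and A. Rodriguez Rasmussen, "(In-)approximability results for interval, resource restricted, and low rank scheduling," arXiv:2203.06171, 2022.
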